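\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{A counting proof that the Noise Collector makes no false discoveries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Noise Collector of Moscoso, Novikov, Papanicolaou and Tsogka appends random columns to a noisy linear system and then minimizes a weighted $\ell_1$-norm. Their main theorem says that, however strong the noise, the recovered signal is supported inside the true support with high probability. We give a short proof based on the fact that a linear program with $N$ equations has an optimal solution with at most $N$ nonzero entries. Counting replaces the geometry of the convex hull of the random columns, and no covering argument or concentration inequality is needed. The proof gives an explicit bound on the failure probability and allows a constant weight. Exact support recovery for small noise follows in a few more lines.
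\end{abstract}

Consider the problem of finding the support $S$ of a sparse vector $\bm\rho\in\R^K$ from the data
\[
\bm b=\bm b_0+\bm e\in\R^N,\qquad \bm b_0=\A\bm\rho,
\]
where $\A$ has unit columns $\bm a_1,\dots,\bm a_K$ and the size of the noise $\bm e$ is unknown. Moscoso, Novikov, Papanicolaou and Tsogka \cite{NC} draw a matrix $\C$, the \emph{Noise Collector}, whose columns $\bm c_1,\dots,\bm c_\Sigma$ are independent and uniform on the unit sphere $\mathbb S^{N-1}$. They then compute
\begin{equation}\label{nc}
(\bm\rho_\tau,\bm\eta_\tau)\in\arg\min\big\{\tau\|\bm x\|_1+\|\bm\eta\|_1:\ \A\bm x+\C\bm\eta=\bm b\big\}.
\end{equation}
Their main theorem, Theorem~2 below, says that one choice of $\tau$ excludes false discoveries at every noise level. Our contribution is a simpler proof.

\medskip
{\bf Main Results.} We keep the setting of \cite{NC}, as well as the names and numbers of its theorems. Thus $3\le N<K\le\Sigma$, the noise is independent of $\C$, and $\bm e/\|\bm e\|_2$ is uniform on $\mathbb S^{N-1}$. The level $\|\bm e\|_2$ is an arbitrary positive number. (Remark~1 covers a random level that may depend on the direction.) All conclusions apply to every minimizer of \eqref{nc}. For an integer $m\ge1$ put
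\[
\eps_m=m!\,(N/\Sigma)^m .
\]

Theorem 1 (No phantom signal): If $\bm b_0=0$ and $\tau\ge3m$, then $\bm\rho_\tau=0$ with probability at least $1-2K\eps_m$.

\medskip
When a signal is present, incoherence gives the same bound.

\medskip
Theorem 2 (Zero false discoveries): Let $|S|\le M$, and let $|\ip{\bm a_i}{\bm a_j}|\le\frac1{3M}$ for $i\ne j$. If $\tau\ge3m$, then $\supp(\bm\rho_\tau)\subseteq S$ with probability at least $1-2K\eps_m$.

\medskip
To obtain the statements in \cite{NC}, let $\Sigma=N^\beta$ with $\beta>1$, let $\kappa>0$, and take
\begin{equation}\label{const}
m=\Big\lceil\frac{\beta+\kappa+1}{\beta-1}\Big\rceil,\qquad c_0=3m,\qquad N_0=5\,m!\,.
\end{equation}
For $N>N_0$ we have
\begin{equation}\label{fail}
2K\eps_m\le 2\,m!\,N^{\beta-m(\beta-1)}\le 2\,m!\,N^{-\kappa-1}\le N^{-\kappa}.
\end{equation}
Both conclusions therefore hold with probability at least $1-N^{-\kappa}$ for any $\tau\ge c_0$, and in particular for the weight $\tau=c_0\sqrt{\ln N}$ of \cite{NC}. The constants depend only on $\kappa$ and $\beta$.

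For small noise, no entry of the signal is missed either.

\medskip
Theorem 3 (Exact support recovery): In Theorem~2 let $\Sigma=N^\beta$, let $m$ and $N_0$ be given by \eqref{const}, and let $N>N_0$. Suppose that $|\rho_i|\ge\gamma\|\bm\rho\|_\infty>0$ for $i\in S$. Put $c_1=\sqrt{2(\beta+\kappa+2)}$ and $c_2=\gamma/(12mc_1M)$. If
\begin{equation}\label{small}
\|\bm e\|_2\le \frac{c_2}{\sqrt{\ln N}}\|\bm b_0\|_2
\qquad\text{and}\qquad
3c_1\tau M\sqrt{\ln N}\le\sqrt N,
\end{equation}
then $\supp(\bm\rho_\tau)=S$ with probability at least $1-N^{-\kappa}$.

\medskip
This statement spells out two points that are implicit in \cite{NC}. First, $\gamma$ bounds the ratio of the smallest to the largest nonzero entry, as in the authors' restatement \cite[Eq.~(18)]{Quad}. Second, $N$ has to be large compared with $M$. For $\tau=c_0\sqrt{\ln N}$, this is all that the second condition in \eqref{small} asks. Remark~2 shows that such a condition is necessary.

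\medskip
{\bf Motivation.} The argument in \cite{NC} has three parts. It shows that the convex hull of the $\pm\bm c_j$ contains a ball of radius of order $N^{-1/2}$, which bounds the length of a dual certificate. It applies concentration of measure to the direction of that certificate. Finally, it adapts this reasoning to the orthogonal complement of the signal columns.

The first part is the hard one, since it concerns all directions at once. The volume argument given for it assumes that if $N$ unit vectors lie in a slab $|\ip{\bm n}{\cdot}|\le t$, then each is within $2t$ of the span of the others. This fails for the standard basis with $\bm n=(1,\dots,1)/\sqrt N$ and $t=N^{-1/2}$, once $N>4$. The inclusion of the ball is nevertheless true. It goes back to Gluskin \cite{Glu} and is usually proved with nets. Under the name of the quotient property, it is a standard tool for recovery at an unknown noise level \cite{GKKMR}. Our proof of Theorems~1 and~2 needs neither this inclusion nor concentration, and treats the two theorems together. It uses a count and an inequality from one-variable calculus.

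The journal version \cite{PNAS}, as restated in \cite[Section~3.1]{Quad}, already has a constant weight. It also tolerates more noise in Theorem~3, a refinement that we do not pursue. Le and Novikov \cite{LN} prove analogous theorems for a greedy algorithm, and random noise dictionaries also appear in the Lasso-Zero method of Descloux and Sardy \cite{DS}.

Our ingredients have the following origins. Taking a certificate from the problem restricted to $S$ is the method of Fuchs, Tropp and Wainwright \cite{Fuchs,Tropp,Wain}. The use of rotational symmetry and the incoherence estimate \eqref{split} are from \cite{NC}. For $m=1$, Lemma~1 is the sampling lemma of randomized linear programming \cite{Clarkson,GW,CC}, and Campi and Garatti \cite{CG} found the sharp tail bound for violation probabilities of this kind. Our proof of Lemma~1 deletes one element of an optimal basis at a time, as Matou\v sek does in \cite{Mat}. Inequality \eqref{power} is the ``new better than used'' property from reliability theory \cite{BP}. As far as we know, it had not been observed that these two tools suffice for the Noise Collector. Both are proved in full below.

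\section*{The Noise Collector as a linear program}

We use two textbook facts about linear programs \cite{Sch}. Suppose that the problem of minimizing the cost $\sum_k w_k|x_k|$ subject to $\sum_k x_k\bm d_k=\bm b\in\R^N$ is feasible, where all $w_k>0$. Then some minimizer has at most $N$ nonzero entries, and the least cost equals
$\max\{\ip{\bm b}{\bm y}: |\ip{\bm d_k}{\bm y}|\le w_k\text{ for all }k\}$.

For Theorem~1 we set $S=\emptyset$. The least cost in \eqref{nc} among vectors $\bm x$ supported in $S$ is
\begin{equation}\label{dual}
\max\big\{\ip{\bm b}{\bm y}:\ |\ip{\bm a_i}{\bm y}|\le\tau\ \ (i\in S),\quad |\ip{\bm c_j}{\bm y}|\le1\ \ (j\le\Sigma)\big\}.
\end{equation}
Almost surely the $\bm c_j$ span $\R^N$, so the feasible set is a bounded polytope. The maximizer $\bm z$, our \emph{certificate}, is almost surely unique. Indeed, otherwise $\bm b$ is orthogonal to an edge of the polytope, and so lies in the span of $N-1$ of the columns in \eqref{dual}. Given $\C$, this has probability zero.

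For a fixed $\bm y\in\R^N$ and $\bm c$ uniform on $\mathbb S^{N-1}$, define
\[
q(\bm y)=\PP\big(|\ip{\bm c}{\bm y}|>1\big).
\]
Thus $q(\bm z)$ is the chance that one more random column would lower the cost. We expect it to be small, because an optimal solution needs at most $N$ of the $\Sigma+1$ random columns and the new one has no advantage over the others. With $m$ new columns, this idea gives the following bound.

\medskip
Lemma 1 (Counting): $\EE\, q(\bm z)^m\le\eps_m$.

\medskip
Up to a rotation and a term controlled by incoherence, a column $\bm a_j$ with $j\notin S$ behaves like a new random column with a higher price. The next lemma converts a price of order $m$ into an $m$-th power of $q$.

\medskip
Lemma 2 (Raising the price): Let $\bm u$ be uniform on the unit sphere of a subspace $W\subseteq\R^N$ with $\dim W\ge N/2$. For every $\bm y\in\R^N$,
\[
\PP\big(|\ip{\bm u}{\bm y}|\ge 3m/2\big)\le2\,q(\bm y)^m .
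\]

\section*{Proofs}

Proof of Lemma 1: Draw $m$ more independent uniform columns $\bm c_{\Sigma+1},\dots,\bm c_{\Sigma+m}$. For $R\subseteq\{1,\dots,\Sigma+m\}$ with $|R|\le m$, let $v(R)$ be the least cost of representing $\bm b$ by the $\bm a_i$ with $i\in S$ and the $\bm c_j$ with $j\notin R$. It is almost surely finite, and it is nondecreasing in $R$. For each $R$ fix an optimal representation with at most $N$ columns, and let $B(R)$ be the set of $j$ for which it uses $\bm c_j$.

Call a set $T$ of $m$ indices \emph{useful} if $v(T\setminus\{t\})<v(T)$ for every $t\in T$. If $T$ is useful and $R\subsetneq T$, then $v(R)<v(T)$, so $B(R)$ contains an element of $T\setminus R$. Hence $T$ can be listed as
\[
t_1\in B(\emptyset),\quad t_2\in B(\{t_1\}),\quad\dots,\quad t_m\in B(\{t_1,\dots,t_{m-1}\}).
\]
There are thus at most $N^m$ useful sets. By exchangeability, each of the $\binom{\Sigma+m}{m}\ge\Sigma^m/m!$ sets of size $m$ is useful with the same probability, which is therefore at most $\eps_m$.

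Now take $T=\{\Sigma+1,\dots,\Sigma+m\}$, so that $v(T)$ is the value of \eqref{dual}. If $t\in T$ and $|\ip{\bm c_t}{\bm z}|>1$, then allowing $\bm c_t$ adds a constraint that cuts off the unique maximizer, so $v(T\setminus\{t\})<v(T)$. Given $\C$ and $\bm e$, this happens for all $t\in T$ with probability $q(\bm z)^m$. Hence $\EE\,q(\bm z)^m\le\PP(T\text{ is useful})\le\eps_m$. $\Box$

\bigskip
Proof of Lemma 2: The absolute value of a coordinate of $\bm c$ has density $f(t)\propto(1-t^2)^{(N-3)/2}$ on $[0,1)$, and $f=0$ beyond. Let $F(t)=\int_t^\infty f$. Since $f$ is log-concave,
\[
\frac{F(t)}{f(t)}=\int_0^\infty\frac{f(t+s)}{f(t)}\,ds
\]
is nonincreasing on $[0,1)$. So $\ln F$, whose derivative is $-f/F$, is concave. As $\ln F(0)=0$, it follows that
\begin{equation}\label{power}
F(mt)\le F(t)^m\qquad\text{for all }t\ge0.
\end{equation}
Thus $q(\bm y)=F(1/\|\bm y\|_2)$ is nondecreasing in $\|\bm y\|_2$ and satisfies $q(\bm y/m)\le q(\bm y)^m$.

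Let $P$ be the orthogonal projection onto $W$, and realize $\bm u$ as $P\bm c/\|P\bm c\|_2$, which is independent of $\|P\bm c\|_2$. Because $\dim W\ge\dim W^\perp$, symmetry gives $\|P\bm c\|_2^2\ge1/2$ with probability at least $1/2$. If this occurs and $|\ip{\bm u}{\bm y}|\ge3m/2$, then $|\ip{\bm c}{P\bm y}|=\|P\bm c\|_2\,|\ip{\bm u}{\bm y}|>m$. Therefore
\[
\tfrac12\,\PP\big(|\ip{\bm u}{\bm y}|\ge3m/2\big)\le q(P\bm y/m)\le q(\bm y/m)\le q(\bm y)^m.\qquad\Box
\]

\medskip
Proof of Theorems 1 and 2: Let $V$ be the span of the $\bm a_i$ with $i\in S$, and let $P$ be the orthogonal projection onto $W=V^\perp$. We claim that $\dim W\ge2N/3$ and
\begin{equation}\label{split}
|\ip{\bm a_j}{\bm z}|\le\tau/2+|\ip{P\bm a_j}{\bm z}|\qquad\text{for }j\notin S.
\end{equation}
Both claims are trivial if $S=\emptyset$. Otherwise we use incoherence. For $\bm x$ supported in a set $I$, looking at a largest entry of $\bm x$ gives
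\begin{equation}\label{coh}
\max_{i\in I}|\ip{\bm a_i}{\A\bm x}|\ge\Big(1-\frac{|I|-1}{3M}\Big)\|\bm x\|_\infty .
\end{equation}
Applied to a linear dependence among $N+1$ columns, this gives $M\le N/3$, and the first claim follows. Next write $\bm a_j=\A\bm x+P\bm a_j$ with $\bm x$ supported in $S$. Then \eqref{coh} gives $\frac1{3M}\ge\frac23\|\bm x\|_\infty$, so $\|\bm x\|_1\le1/2$ and $|\ip{\A\bm x}{\bm z}|\le\tau/2$. This proves \eqref{split}.

An orthogonal map $Q$ that fixes $V$ pointwise preserves the law of $(\C,\bm e)$, and the certificate for $(Q\C,Q\bm e)$ is $Q\bm z$. So $\ip{P\bm a_j}{\bm z}$ has the same law as $\|P\bm a_j\|_2\ip{\bm u}{\bm z}$, where $\bm u$ is uniform on the unit sphere of $W$ and independent of $\bm z$. By \eqref{split} and the two lemmas, for $j\notin S$,
\[
\PP\big(|\ip{\bm a_j}{\bm z}|\ge\tau\big)\le\PP\big(|\ip{\bm u}{\bm z}|\ge3m/2\big)\le2\,\EE\,q(\bm z)^m\le2\eps_m .
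\]
Hence, with probability at least $1-2K\eps_m$, we have $|\ip{\bm a_j}{\bm z}|<\tau$ for all $j\notin S$. The minimum in \eqref{nc} is at most the restricted minimum $\ip{\bm b}{\bm z}$, so on this event every minimizer satisfies
\begin{equation}\label{slack}
\begin{aligned}
\tau\|\bm\rho_\tau\|_1+\|\bm\eta_\tau\|_1\le\ip{\bm b}{\bm z}
&=\ip{\bm\rho_\tau}{\A^T\bm z}+\ip{\bm\eta_\tau}{\C^T\bm z}\\
&\le\tau\|\bm\rho_\tau\|_1+\|\bm\eta_\tau\|_1 .
\end{aligned}
\end{equation}
A nonzero entry of $\bm\rho_\tau$ outside $S$ would make the last inequality strict, which is impossible. $\Box$

\bigskip
Proof of Theorem 3: Put $\delta=c_1\sqrt{(\ln N)/N}$. We use three events.

(i) $\supp(\bm\rho_\tau)\subseteq S$. By Theorem~2, this fails with probability at most $2K\eps_m$.

(ii) $\bm e=\C\bm\eta_e$ for some $\bm\eta_e$ with $\|\bm\eta_e\|_1\le3m\sqrt N\|\bm e\|_2$. To see this, apply Theorem~1 with weight $3m$ and with the identity matrix in place of $\A$. This is allowed, since $K>N$ was used only to bound $M$. Except with probability $2N\eps_m$, a minimizer has the form $(0,\bm\eta_e)$. Its cost is at most that of $(\bm e,0)$, which is $3m\|\bm e\|_1\le3m\sqrt N\|\bm e\|_2$.

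(iii) $|\ip{\bm a_i}{\bm c_j}|\le\delta$ for all $i\in S$ and $j\le\Sigma$. For a unit vector $\bm a$ we have the spherical cap bound $\PP(|\ip{\bm a}{\bm c}|>t)\le2e^{-Nt^2/2}$ \cite[Lemma~2.2]{Ball}. So (iii) fails with probability at most $2M\Sigma N^{-c_1^2/2}\le N^{-\kappa-1}$.

By \eqref{fail}, all three events hold except with probability $(4\,m!+1)N^{-\kappa-1}\le N^{-\kappa}$. Then $\bm h=\bm\rho-\bm\rho_\tau$ is supported in $S$, and $\A\bm h=\C\bm\eta_\tau-\bm e$. Comparing the minimizer with the feasible pair $(\bm\rho,\bm\eta_e)$ gives
\[
\|\bm\eta_\tau\|_1\le\tau M\|\bm h\|_\infty+3m\sqrt N\|\bm e\|_2 .
\]
By \eqref{small} we have $\delta\tau M\le1/3$, so \eqref{coh} yields
\[
\tfrac23\|\bm h\|_\infty\le\delta\|\bm\eta_\tau\|_1+\|\bm e\|_2\le\tfrac13\|\bm h\|_\infty+\big(3mc_1\sqrt{\ln N}+1\big)\|\bm e\|_2 .
\]
Using \eqref{small} again, together with $\|\bm b_0\|_2\le M\|\bm\rho\|_\infty$, we get
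\[
\|\bm h\|_\infty<12mc_1\sqrt{\ln N}\,\|\bm e\|_2\le\gamma\|\bm\rho\|_\infty .
\]
So no entry of $\bm\rho_\tau$ in $S$ vanishes. $\Box$

\bigskip
Remark 1: Suppose that the level of the noise is random and may depend on its direction, with $\bm e$ still independent of $\C$. For $N\ge6$ and $\tau\ge6m$, the conclusions of Theorems~1 and~2 then fail with probability at most $4\sqrt{K\eps_m}$.

Indeed, $\bm b\notin V$ almost surely. Given such a $\bm b$, the randomness of $\C$ almost surely keeps it out of the span of any $N-1$ columns in \eqref{dual}. So $\bm z$ is still unique and Lemma~1 is unchanged. We may assume $p=\sqrt{\eps_m/(4K)}<1$, and define $r$ by $F(1/r)^m=p$. By Lemma~1 and Markov's inequality, $\|\bm z\|_2\le r$ except with probability $\eps_m/p$.

Write $P\bm z=\lambda\bm u+\lambda'\bm u'$, where $\bm u=P\bm e/\|P\bm e\|_2$, $\lambda'\ge0$, and $\bm u'$ is a unit vector in $W'=W\cap\bm u^\perp$, drawn uniformly if $\lambda'=0$. Here $\bm u$ is uniform on the unit sphere of $W$. Given $\bm e$, the orthogonal maps fixing $V$ and $\bm e$ show that $\bm u'$ is uniform on the unit sphere of $W'$, and $\dim W'\ge N/2$. By Lemma~2 with $\bm y=r\bm a_j$, both $r|\ip{\bm u}{\bm a_j}|$ and $r|\ip{\bm u'}{\bm a_j}|$ are less than $3m/2$ for all $j$, except with probability $4Kp$. Outside these exceptional events, of total probability at most $\eps_m/p+4Kp=4\sqrt{K\eps_m}$, we have $|\ip{P\bm a_j}{\bm z}|<3m\le\tau/2$. Now \eqref{split} and \eqref{slack} apply as before. Events (ii) and (iii) do not involve the noise level, so all three statements with probability $1-N^{-\kappa}$ persist after adjusting the constants.

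\medskip
Remark 2: Theorem~3 fails if $N$ is not required to be large compared with $M$. Let the columns of $\A$ be the $N+1$ vertices of a regular simplex, with inner products $-1/N$. Take $|S|=M=N/3$ and $\tau=c_0\sqrt{\ln N}$. If $\supp(\bm\rho_\tau)=S$, then \eqref{slack} holds and forces $|\ip{\bm a_i}{\bm z}|=\tau$ for all $i\in S$. Since $\|\A\|^2=1+1/N\le4/3$, we get $\|\bm z\|_2\ge\tau\sqrt N/2$, and so $q(\bm z)\ge F(2/(\tau\sqrt N))\to1$. But $\EE\,q(\bm z)\le N^{1-\beta}$ by Lemma~1. Hence the probability of exact recovery tends to zero, however small the noise.

\end{document}
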